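\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\vu{{\bm u}}
\def\vv{{\bm v}}
\def\vz{{\bm z}}
\def\vp{{\bm p}}
\def\ve{{\bm e}}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Min}{M_{\mathrm{in}}}
\newcommand{\Blost}{B_{\mathrm{lost}}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\top}{{\mathsf T}}

\title{Orthogonal Non-negative Matrix Factorization\\ in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
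\maketitle

\begin{abstract}
Orthogonal non-negative matrix factorization (ONMF) with two orthogonal factors approximates a non-negative $m\times n$ matrix $M$ by a product $AW$ of non-negative matrices, where the $k$ columns of $A$ are orthogonal and so are the $k$ rows of $W$. Without the sign constraints, singular value decomposition solves this problem in every unitarily invariant norm. With them, Charikar and Hu gave a constant-factor approximation for the Frobenius norm and asked whether other measures, in particular the spectral norm, also admit one. We show that every unitarily invariant norm does, with one absolute constant. Our algorithm is deterministic, runs in polynomial time for arbitrary $k$, and satisfies all constraints exactly. It does not need to know the norm: it outputs a list of factorizations such that any feasible factorization is matched, up to a constant factor and in all these norms at once, by a member of the list. The list cannot be replaced by a single factorization, and the spectral norm problem has no approximation scheme unless $\mathrm P=\mathrm{NP}$. As a consequence of the algorithm, every component of a planted factorization that exceeds the spectral norm of the noise by a constant factor can be recovered, with no assumption on singular value gaps.
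\end{abstract}

\section{Introduction}
Singular value decomposition (SVD) gives a remarkably complete answer to the problem of approximating an $m\times n$ matrix $M$ by a product $AW$ of inner dimension $k$. Its factors are orthogonal, and its error is the smallest possible in every \emph{unitarily invariant} norm, that is, every norm that depends only on the singular values \citep{eckart,mirsky}. This class contains the spectral, Frobenius and nuclear norms, and all Schatten and Ky Fan norms.

For non-negative data one often wants non-negative factors as well. Orthogonal non-negative matrix factorization (ONMF), introduced by \citet{ding}, asks for both properties. We study its \emph{double-factor} version, the non-negative counterpart of SVD. A pair $A\in\R^{m\times k}_{\ge0}$, $W\in\R^{k\times n}_{\ge0}$ is \emph{feasible} if $A^\top A$ and $WW^\top$ are diagonal, and the goal is to find a feasible pair for which $M-AW$ is small.

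\citet{charikarhu} obtained the first constant-factor approximation for this problem, with error measured in the Frobenius norm. They left open whether a constant factor is achievable for other measures, and singled out the spectral norm. The distinction matters when the noise has high rank. Its Frobenius norm can then be $\sqrt{\min\{m,n\}}$ times its spectral norm, and a Frobenius guarantee allows an algorithm to lose entire components that stand far above the noise. To our knowledge, no ratio independent of the dimensions and of $k$ was known for the spectral norm. In this work we answer the question for all the norms in which SVD is optimal.

\paragraph{Our Results}
Our main theorem is an approximate Eckart--Young--Mirsky theorem for ONMF.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. Given $M\in\mathbb Q_{\ge0}^{m\times n}$ and $k\le\min\{m,n\}$, the algorithm outputs a list of feasible pairs. For every feasible pair $(A^*,W^*)$, the list contains a pair $(A,W)$ such that
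\[
N(M-AW)\le C\cdot N(M-A^*W^*)\qquad\text{for every unitarily invariant norm }N.
\]
\end{theorem}

Taking the best member of the list gives a $C$-approximation in the spectral norm, and in any other unitarily invariant norm that we can evaluate. The theorem also handles several norms together: if some feasible pair meets given error budgets in a collection of these norms, a member of the list meets all the budgets up to the factor $C$. Larger values of $k$ give the same problem as $k=\min\{m,n\}$. We have not optimized $C$, and the proof as written gives a very large value, of order $10^{11}$.

Theorem~\ref{thm:main} differs from the guarantee of SVD by losing a constant and by producing a list. The next two propositions, proved in Appendix~\ref{app:lower}, show that both differences are necessary. Throughout, $\|\cdot\|$ is the spectral norm of a matrix or the Euclidean norm of a vector.

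\begin{proposition}\label{prop:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for minimizing $\|M-AW\|$ over feasible pairs has a constant approximation ratio smaller than $\sqrt{3/2}$.
\end{proposition}

\begin{proposition}\label{prop:list}
For all $n\ge2$ and $b>0$ there is an $(n+1)\times n$ instance with $k=n$ whose optimal spectral error is at most $1$ and whose optimal Frobenius error is at most $b\sqrt n$, but on which every feasible pair has Frobenius error at least $\sqrt n/4$ or spectral error at least $b\sqrt n/2$.
\end{proposition}

With $b=n^{-1/4}$, every factorization loses a factor $n^{1/4}/4$ in one of the two norms. With $b$ a small constant, we see that \emph{any} constant-factor approximation for the Frobenius norm, even an exact algorithm, loses $\Omega(\sqrt k)$ in the spectral norm.

\paragraph{Recovering Individual Components}
Orthogonal non-negative vectors have disjoint supports. Hence a feasible product $AW$ is a sum of at most $k$ non-negative rank-one matrices that share no rows and no columns. We call them its \emph{blocks}. Singular vectors are stable under noise only when the singular values are separated. The blocks need no such separation, and Theorem~\ref{thm:main} lets us find them (see Appendix~\ref{app:recovery}).

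\begin{corollary}\label{cor:recovery}
Suppose $M=A^*W^*+E$ with $(A^*,W^*)$ feasible, and let $\eta=(C+1)\|E\|$. Let $(A,W)$ be the member of the list with the least spectral error. Then every block of $A^*W^*$ of norm greater than $3\eta$ is within spectral distance $5\eta$ of a block of $AW$.
\end{corollary}

\paragraph{Open Questions}
There is a wide gap between $C$ and the lower bound $\sqrt{3/2}$. We also do not know whether semidefinite programming can be avoided. Our method uses the orthogonality of both factors. It does not address the single-factor setting, or the relaxation of orthogonality to an angle bound that \citet{charikarhu} also proposed.

\paragraph{Related Work}
Most algorithms for ONMF are local methods without an approximation ratio \citep{ding,pompili}. For the Frobenius norm and one orthogonal factor, \citet{asteris} gave an approximation scheme that is efficient when $k$ is constant. The closest work to ours is that of \citet{charikarhu}, who cluster the normalized columns by weighted $k$-means and then make the centroids orthogonal. Their analysis relies on the squared Frobenius norm being a sum over columns. Our algorithm does not use $k$-means.

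The spectral norm appears in the separation conditions for clustering of \citet{kumarkannan} and \citet{awasthisheffet}. \citet{sinop} studied how to round a subspace, or a matrix, to a disjoint union of normalized cliques in the spectral norm. The blocks there have constant entries and all have singular value one, and the error achieved is a fractional power of the optimum. Our blocks have arbitrary entries and arbitrary singular values, so there need not be any spectral gap between the blocks and the noise.

We use several known techniques. Representing a partition by unit vectors is standard in correlation clustering \citep{cgw,swamy}. Turning a failed rounding attempt into a violated inequality is the round-or-cut method \citep{carr}. Choosing the heaviest ball and then enlarging it is an idea from clustering with outliers \citep{ckmn}. Guessing the optimal cost vector at the positions $1,2,4,\dots$ follows the work of \citet{chakrabartyswamy} on symmetric vector norms. The new ingredients are an inequality that certifies, from singular vectors alone, that distinct blocks have been merged (Lemma~\ref{lm:cut}), and a rounding procedure whose error this inequality controls at every scale (Lemmas~\ref{lm:local} and~\ref{lm:round}).

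\section{Unitarily Invariant Norms}\label{sec:norms}
Let $d=\min\{m,n\}$. We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, padded with zeros, and $\|X\|_{(j)}=\sum_{i\le j}\sigma_i(X)$ for its Ky Fan norms. For matrices of possibly different sizes, $X\prec Y$ means that $\|X\|_{(j)}\le\|Y\|_{(j)}$ for all $j$, and $X\lesssim Y$ means that $X\prec cY$ for an absolute constant $c$. If $X_1\lesssim Y$ and $X_2\lesssim Y$, then $X_1+X_2\lesssim Y$ and $X_1\oplus X_2\lesssim Y$. The following theorems of Ky Fan and Mirsky can be found in \citet[Chapter IV]{bhatia} and \citet{mirsky}.

\begin{fact}\label{fact:fan}
If $X,Y\in\R^{m\times n}$ and $X\prec Y$, then $N(X)\le N(Y)$ for every unitarily invariant norm $N$. If $X_k$ is a rank-$k$ truncated SVD of $X$, then $X-X_k\prec X-Y$ whenever $Y$ has rank at most $k$.
\end{fact}

\paragraph{Counting Singular Values}
For $\lambda>0$, let $\nu(X,\lambda)$ be the number of indices $i$ with $\sigma_i(X)\ge\lambda$.

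\begin{fact}\label{fact:count}
\textup{(a)} $\nu(X+Y,\lambda+\mu)\le\nu(X,\lambda)+\nu(Y,\mu)$.
\textup{(b)} Let $a$ be a positive integer and $b>0$. If $\nu(X,\lambda)\le a\,\nu(Y,\lambda/b)$ for all $\lambda>0$, then $X\prec abY$.
\end{fact}
\begin{proof}
Part (a) is Weyl's inequality $\sigma_{i+j+1}(X+Y)\le\sigma_{i+1}(X)+\sigma_{j+1}(Y)$. For (b), taking $\lambda=\sigma_i(X)>0$ gives $\sigma_i(X)\le b\,\sigma_{\lceil i/a\rceil}(Y)$, and we sum over $i\le j$.
\end{proof}

\paragraph{Restrictions and Entrywise Products}
Let $V$ be the disjoint union of the $m$ row indices and the $n$ column indices. For $X\in\R^{m\times n}$ and $T\subseteq V$, the matrix $X[T]$ agrees with $X$ on the entries $(i,j)$ with $i,j\in T$ and is zero elsewhere. Note that $\sigma_i(X[T])\le\sigma_i(X)$. If the sets $T_c$ are disjoint, the non-zero singular values of $\sum_cX[T_c]$ are those of its summands taken together. For $Z\in\R^{V\times V}$, let $Z\circ X$ be the $m\times n$ matrix whose entry in row $i$ and column $j$ is $Z_{ij}X_{ij}$.

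\begin{fact}\label{fact:schur}
If $Z$ is the Gram matrix of vectors $(\vz_x)_{x\in V}$ of length at most one, then $Z\circ X\prec X$. In particular, $\sum_cX[T_c]\prec X$ for disjoint sets $T_c\subseteq V$.
\end{fact}
\begin{proof}
We recall the standard argument. We have $Z\circ X=R_1^\top(X\otimes I)R_2$, where $R_1$ and $R_2$ are the contractions $\ve_x\mapsto\ve_x\otimes\vz_x$ on rows and on columns. So the map $X\mapsto Z\circ X$ does not increase the spectral norm. It is self-adjoint, so it does not increase the nuclear norm $\|\cdot\|_*$ either. Now use the identity $\|X\|_{(j)}=\min\{\|X_1\|_*+j\|X_2\|:X=X_1+X_2\}$. For the last claim, take $\vz_x=\ve_c$ for $x\in T_c$, and $\vz_x=\bm 0$ for all other $x$.
\end{proof}

\paragraph{Block Matrices}
A \emph{block matrix} is a sum of rank-one matrices, its blocks, no two of which share a non-zero row or column. The \emph{support} of a block is the set of its non-zero rows and columns, a subset of $V$. The non-zero singular values of a block matrix $B$ are the norms of its blocks, and every restriction $B[T]$ is again a block matrix. The feasible products $AW$ are exactly the non-negative block matrices with at most $k$ blocks, so we work with block matrices from now on.

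\section{Guessing the Spectrum of the Error}\label{sec:guess}
After scaling, we may assume that $M$ has integer entries bounded by $\Lambda$. If $M$ is itself a block matrix, its $k$ largest blocks form a truncated SVD, which is feasible and optimal by Fact~\ref{fact:fan}. We assume from now on that $M$ is not a block matrix.

A \emph{profile} is a sequence $\beta_1\ge\dots\ge\beta_d>0$, and we also write $\beta$ for the diagonal matrix with these entries. The following lemma, proved in Appendix~\ref{app:guess}, lets the algorithm work with a profile in place of a norm.

\begin{lemma}\label{lm:guess}
One can compute in polynomial time a set of profiles with the following property. For every block matrix $B^*$, with $E=M-B^*$, either $M\prec E$ or the set contains a profile $\beta$ such that
\begin{equation}\label{eq:profile}
\sigma_i(E)\le\beta_i\quad(1\le i\le d)\qquad\text{and}\qquad\beta\prec 6E.
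\end{equation}
\end{lemma}

\section{Finding the Blocks}\label{sec:main}
Given a profile $\beta$ that satisfies \eqref{eq:profile} for an unknown $B^*$, our task is to find a non-negative block matrix $B$ with $M-B\lesssim\beta$. The bound on the number of blocks is enforced at the very end.

\subsection{Intuition}
Think first of the spectral norm, with $\|E\|\le1$. In a block of norm $1000$ that has many columns, every single column may be dominated by noise, so the directions of the columns of $M$ are not reliable. We look instead for new unit vectors $\vz_x$, one for each row and column. Ideally they would be equal within a block and orthogonal across blocks. The Gram matrix $Z^*$ of these ideal vectors satisfies $\|M-Z^*\circ M\|\le2$, which is a convex constraint. Because each block has rank one, \emph{every} solution $Z$ of this constraint places almost all of each large block in a small ball.

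The constraint does nothing to keep different blocks apart, and it even allows all the vectors to be equal. However, merged blocks can be detected. Suppose that $M$, restricted to a union of $L$ small balls, has $3L/2$ singular values well above the noise. Its singular vectors there cannot be concentrated on $L$ blocks. They therefore give a distribution over pairs of rows that are always close under $Z$ but often lie in different blocks. This is a linear inequality separating $Z$ from $Z^*$, and we can write it down without having identified any block. We use it to move $Z$ closer to $Z^*$.

To round $Z$, we pick heavy balls greedily, enlarge them, and keep the best rank-one approximation of $M$ on each. This loses the blocks that share a ball with a larger block, and the blocks that lie near a chosen ball but not inside it. A second greedy pass locates the blocks of the latter kind. Both kinds of loss put too many blocks in too few balls, which is what we know how to detect.

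For general norms, the noise may have a few huge singular values, and some large blocks may really be lost. We show that for each threshold $\lambda$, the number of losses of size $\lambda$ is at most a constant times the number of noise terms of size $\Omega(\lambda)$. Fact~\ref{fact:count} turns this into a bound in every norm.

\subsection{Algorithm}\label{sec:algorithm}
Let $\rho=1/50$. The list starts with the zero factorization. We then run the following steps for each profile $\beta$ from Lemma~\ref{lm:guess}. We describe them in exact arithmetic and discuss precision in Appendix~\ref{app:precision}.

\subsubsection*{Step 1: Set Up the Relaxation}
Let $\cZ$ be the convex set of positive semidefinite matrices $Z\in\R^{V\times V}$ with unit diagonal such that
\begin{equation}\label{eq:relax}
M-Z\circ M\prec2\beta.
\end{equation}
Initialize $Z$ to the all-ones matrix $J$, which lies in $\cZ$.

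\subsubsection*{Step 2: Select Centers}
Write $Z$ as the Gram matrix of unit vectors $\vz_x$. The distance between $x,y\in V$ is $\|\vz_x-\vz_y\|$, and $\Ball(x,r)\subseteq V$ is the closed ball of radius $r$ around $x$. For $U\subseteq V$ and $x\in U$, define the \emph{height}
\[
h_U(x)=\big\|M[\Ball(x,\rho)\cap U]\big\|.
\]
A \emph{greedy pass} over $U$ scans $U$ in non-increasing order of $h_U$, and selects a point if it is at distance more than $7\rho$ from all points selected earlier in the pass. Every $x\in U$ is then within distance $7\rho$ of a selected point whose height is at least $h_U(x)$.

Let $\cC$ be the result of a greedy pass over $V$, and define
\[
P_c=\Ball(c,3\rho)\quad(c\in\cC),\qquad U=V\setminus\bigcup_{c\in\cC}\Ball(c,2\rho).
\]
The sets $P_c$ are disjoint, and we call them the \emph{parts}. Let $\cC'$ be the result of a greedy pass over this set $U$. For each $y\in\cC'$, choose a \emph{parent} $\pi(y)\in\cC$ within distance $7\rho$ of $y$ with
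\begin{equation}\label{eq:parent}
h_V(\pi(y))\ge h_V(y)\ge h_U(y).
\end{equation}

\subsubsection*{Step 3: Test and Update}
For $\lambda>0$, define two sets of centers:
\[
\cD_1(\lambda)=\{c\in\cC:\sigma_2(M[P_c])\ge\lambda\},\qquad
\cD_2(\lambda)=\{\pi(y):y\in\cC',\ h_U(y)\ge\lambda\}.
\]
Both families are nested, so together they contain at most $2|V|$ non-empty sets $\cD$. For each of these, let $T(\cD)=\bigcup_{c\in\cD}\Ball(c,15\rho)$. We say that $\cD$ is \emph{crowded} if there is an integer $K$ with
\begin{equation}\label{eq:crowded}
\tfrac32|\cD|\le K\le d\qquad\text{and}\qquad\sigma_K\big(M[T(\cD)]\big)\ge4\beta_{\lceil K/16\rceil}.
\end{equation}
If none of the sets is crowded, go to Step 4.

Otherwise, fix $\cD$ and $K$ satisfying \eqref{eq:crowded} and let $T=T(\cD)$. Let the columns of $Y\in\R^{m\times K}$ be the top $K$ left singular vectors of $M[T]$. Let $p_i$ be the squared length of row $i$ of $Y$, and set $p_j=0$ for column indices $j\in V$. Writing $p(S)=\sum_{x\in S}p_x$, we have $p(T)=p(V)=K$. Partition $T$ into cells $T_c\subseteq\Ball(c,15\rho)$, $c\in\cD$. Let $\vp_c\in\R^V$ agree with $p$ on $T_c$ and vanish elsewhere, and put
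\[
H=\frac1K\sum_{c\in\cD:\,p(T_c)>0}\frac{\vp_c\vp_c^\top}{p(T_c)}.
\]
Replace $Z$ by the point of $\cZ$ nearest to $Z-H/10$ in the Frobenius norm, and return to Step 2. If this happens more than $100|V|^2$ times, abandon the profile $\beta$.

\subsubsection*{Step 4: Output a Factorization}
For each $c\in\cC$, let $B_c$ be a rank-one truncated SVD of $M[P_c]$. We can take $B_c$ non-negative: since $M$ is non-negative, replacing unit vectors $\vu,\vv$ by their entrywise absolute values does not decrease $\vu^\top M[P_c]\vv$. Thus $B=\sum_cB_c$ is a non-negative block matrix. Keep its $k$ largest blocks, and add the resulting feasible pair $(A,W)$ to the list.

\subsection{Analysis}
Fix a block matrix $B^*$, its error $E=M-B^*$, and a profile $\beta$ satisfying \eqref{eq:profile}. Partition $V$ into \emph{classes}, namely the supports of the blocks of $B^*$ and a singleton for each remaining element. Let $Z^*_{xy}=1$ if $x$ and $y$ are in the same class, and $Z^*_{xy}=0$ otherwise. Since $Z^*\circ B^*=B^*$, Fact~\ref{fact:schur} gives $M-Z^*\circ M=E-Z^*\circ E\prec2\beta$. Hence $Z^*\in\cZ$.

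The analysis rests on three lemmas. The first says that each update moves towards $Z^*$.

\begin{lemma}\label{lm:cut}
Every matrix $H$ built in Step 3 satisfies $\|H\|_F\le1$ and $\langle H,Z-Z^*\rangle\ge0.11$.
\end{lemma}

The second says that, for any $Z\in\cZ$, we can trim $B^*$ so that its blocks have small diameter. The trimmed matrix is used only in the analysis.

\begin{lemma}\label{lm:local}
For every $Z\in\cZ$ there is a block matrix $B'$ with $M-B'\lesssim\beta$ such that, if a block of $B'$ has support $S$ and norm $\omega$, then $S$ has diameter at most $\rho$ and $\|M[S]\|\ge\omega/2$.
\end{lemma}

The third says that the rounding succeeds once the updates stop.

\begin{lemma}\label{lm:round}
If $Z\in\cZ$ and no set is crowded in Step 3, then the matrix $B$ of Step 4 satisfies $M-B\lesssim\beta$.
\end{lemma}

Lemmas~\ref{lm:cut} and~\ref{lm:local} are proved in Appendices~\ref{app:cut} and~\ref{app:local}. We first deduce the theorem and then prove Lemma~\ref{lm:round}.

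\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are polynomially many profiles, each with polynomially many rounds. A round consists of polynomially many singular value computations and one convex program. So the algorithm runs in polynomial time, and every pair it lists is feasible.

Let $B^*=A^*W^*$ and $E=M-B^*$. If $M\prec E$, the zero factorization has the required property by Fact~\ref{fact:fan}. Otherwise, consider the run with a profile $\beta$ satisfying \eqref{eq:profile}. Projection onto the convex set $\cZ$ does not increase the distance to $Z^*\in\cZ$. By Lemma~\ref{lm:cut}, an update from $Z$ to $Z^+$ therefore satisfies
\begin{align}
\|Z^+-Z^*\|_F^2&\le\|Z-Z^*\|_F^2-\tfrac15\langle H,Z-Z^*\rangle+\tfrac1{100}\|H\|_F^2\nonumber\\
&\le\|Z-Z^*\|_F^2-0.012.\label{eq:progress}
\end{align}
Since $\|J-Z^*\|_F^2\le|V|^2$, there are at most $100|V|^2$ updates, and the run reaches Step 4. Lemma~\ref{lm:round} and \eqref{eq:profile} give $M-B\lesssim E$.

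The product $AW$ is a rank-$k$ truncated SVD of $B$, and $B^*$ has rank at most $k$. By Fact~\ref{fact:fan},
\[
B-AW\prec B-B^*=E-(M-B)\lesssim E.
\]
Thus $M-AW=(M-B)+(B-AW)\lesssim E$, and Fact~\ref{fact:fan} gives the bound in every unitarily invariant norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:round}]
Take $B'$ from Lemma~\ref{lm:local} and let $E'=M-B'$. In this proof, ``block'' means a block of $B'$, and a block meets or lies in a set if its support does. A block is \emph{lost} if it lies in no part. Let $\Blost$ be the sum of the lost blocks. For $y\in\cC'$, put $Q_y=\Ball(y,\rho)\cap U$. Because blocks have diameter at most $\rho$, the following hold.
\begin{itemize}
\item[(i)] No block meets two parts, since different parts are at distance more than $7\rho-6\rho=\rho$.
\item[(ii)] No block meets two of the sets $\Ball(c,\rho)$, $c\in\cC$, and $Q_y$, $y\in\cC'$. Indeed, two sets of the same kind are at distance more than $5\rho$, and $\Ball(c,\rho)$ is at distance more than $\rho$ from $U$.
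\item[(iii)] Every lost block lies in $U$, since a block meeting $\Ball(c,2\rho)$ lies in $P_c$.
\end{itemize}
We collect all the noise terms in one matrix. Define
\[
E_1=\sum_{c\in\cC}E'[P_c],\qquad E_2=\sum_{y\in\cC'}E'[Q_y],\qquad G=\beta\oplus E'\oplus E_1\oplus E_2.
\]
By Lemma~\ref{lm:local} and Fact~\ref{fact:schur}, $G\lesssim\beta$. With $\Min=\sum_{c\in\cC}M[P_c]$, the error decomposes as
\begin{equation}\label{eq:decomp}
M-B=(\Min-B)+(E'-E_1)+\Big(\Blost-\sum_{c\in\cC}\Blost[P_c]\Big).
\end{equation}
By Fact~\ref{fact:schur}, it suffices to show $\Min-B\lesssim G$ and $\Blost\lesssim G$.

Fix $\lambda>0$ and let $r=\nu(G,\lambda/16)$. Let $\cD$ be one of the non-empty sets tested in Step 3, let $T=T(\cD)$, and define
\[
q(\cD)=\nu(B'[T],\lambda/2).
\]
This is the number of blocks whose restriction to $T$ has norm at least $\lambda/2$. To bound it, let $K=\nu(M[T],\lambda/4)$. If $K\ge\frac32|\cD|$, then $\lambda/4\le\sigma_K(M[T])<4\beta_{\lceil K/16\rceil}$ because $\cD$ is not crowded, and so $K\le16\,\nu(\beta,\lambda/16)$. In either case $K\le\frac32|\cD|+16\,\nu(\beta,\lambda/16)$. Fact~\ref{fact:count}(a) now gives
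\begin{equation}\label{eq:q}
q(\cD)\le K+\nu(E',\lambda/4)\le\tfrac32|\cD|+16r.
\end{equation}
We apply \eqref{eq:q} twice. Each time we exhibit two blocks per center, up to $r$ exceptions.

\medskip\noindent\emph{The error inside the parts.}
Let $\cD=\cD_1(\lambda)$ and $t=\sum_{c\in\cD}\nu(M[P_c],\lambda)$. The non-zero singular values of $\Min-B$ are the non-zero values $\sigma_i(M[P_c])$ with $i\ge2$. Hence $\nu(\Min-B,\lambda)\le t$. If $\cD$ is empty, then $t=0$. Otherwise $t\ge2|\cD|$, and by Fact~\ref{fact:count}(a), (i) and \eqref{eq:q},
\[
t\le\sum_{c\in\cD}\nu(B'[P_c],\lambda/2)+\nu(E_1,\lambda/2)\le q(\cD)+r\le\tfrac34t+17r.
\]
Therefore
\begin{equation}\label{eq:inside}
\nu(\Min-B,\lambda)\le68\,\nu(G,\lambda/16).
\end{equation}

\medskip\noindent\emph{The lost blocks.}
Let $\cD=\cD_2(\lambda)$ and $T=T(\cD)$. Consider a lost block of norm at least $2\lambda$, with support $S$, and pick $x\in S$. By (iii), $S\subseteq\Ball(x,\rho)\cap U$, so $h_U(x)\ge\|M[S]\|\ge\lambda$. The second greedy pass selected some $y$ within distance $7\rho$ of $x$ with $h_U(y)\ge\lambda$. Then $\pi(y)\in\cD$ and $S\subseteq\Ball(\pi(y),15\rho)\subseteq T$. So $\nu(\Blost,2\lambda)$ is zero if $\cD$ is empty, and is at most $q(\cD)$ otherwise.

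Suppose $\cD$ is non-empty. Consider the sets $\Ball(c,\rho)$ with $c\in\cD$, and the sets $Q_y$ with $y\in\cC'$ and $h_U(y)\ge\lambda$. There are at least $2|\cD|$ of them, because every $c\in\cD$ is the parent of such a $y$. All of them lie in $T$, and by \eqref{eq:parent} the restriction of $M$ to each has norm at least $\lambda$. The restriction of $E'$ has norm at least $\lambda/2$ on at most $\nu(E_1,\lambda/2)+\nu(E_2,\lambda/2)\le r$ of them. On each of the others, the restriction of some block has norm at least $\lambda/2$, and these blocks are distinct by (ii). Hence $2|\cD|\le q(\cD)+r$. Substituting into \eqref{eq:q} gives $q(\cD)\le\frac34(q(\cD)+r)+16r$, that is, $q(\cD)\le67r$. Therefore
\begin{equation}\label{eq:lost}
\nu(\Blost,2\lambda)\le67\,\nu(G,\lambda/16).
\end{equation}

Inequalities \eqref{eq:inside} and \eqref{eq:lost} hold for all $\lambda>0$. Fact~\ref{fact:count}(b) gives $\Min-B\lesssim G$ and $\Blost\lesssim G$, and the lemma follows from \eqref{eq:decomp}.
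\end{proof}

The proof uses the non-negativity of $M$ only to make the output non-negative. For an arbitrary rational matrix, the same algorithm gives the guarantee of Theorem~\ref{thm:main} over all real block matrices with at most $k$ blocks.

\begin{thebibliography}{99}\small

\bibitem[Asahiro et~al.(2011)]{asahiro}
Y.~Asahiro, J.~Jansson, E.~Miyano, H.~Ono, and K.~Zenmyo.
Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree.
\emph{Journal of Combinatorial Optimization}, 22:78--96, 2011.

\bibitem[Asteris et~al.(2015)]{asteris}
M.~Asteris, D.~Papailiopoulos, and A.~G. Dimakis.
Orthogonal NMF through subspace exploration. In \emph{NIPS}, 2015.

\bibitem[Awasthi and Sheffet(2012)]{awasthisheffet}
P.~Awasthi and O.~Sheffet.
Improved spectral-norm bounds for clustering. In \emph{APPROX-RANDOM}, 2012.

\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

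\bibitem[Carr et~al.(2000)]{carr}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.

\bibitem[Chakrabarty and Swamy(2019)]{chakrabartyswamy}
D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems. In \emph{STOC}, 2019. arXiv:1811.05022.

\bibitem[Charikar and Hu(2021)]{charikarhu}
M.~Charikar and L.~Hu.
Approximation algorithms for orthogonal non-negative matrix factorization. In \emph{AISTATS}, 2021. arXiv:2103.01398.

\bibitem[Charikar et~al.(2001)]{ckmn}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers. In \emph{SODA}, 2001.

\bibitem[Charikar et~al.(2005)]{cgw}
M.~Charikar, V.~Guruswami, and A.~Wirth.
Clustering with qualitative information. \emph{Journal of Computer and System Sciences}, 71(3):360--383, 2005.

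\bibitem[Ding et~al.(2006)]{ding}
C.~Ding, T.~Li, W.~Peng, and H.~Park.
Orthogonal nonnegative matrix tri-factorizations for clustering. In \emph{KDD}, 2006.

\bibitem[Eckart and Young(1936)]{eckart}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Kumar and Kannan(2010)]{kumarkannan}
A.~Kumar and R.~Kannan.
Clustering with spectral norm and the $k$-means algorithm. In \emph{FOCS}, 2010.

\bibitem[Mirsky(1960)]{mirsky}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11:50--59, 1960.

\bibitem[Pompili et~al.(2014)]{pompili}
F.~Pompili, N.~Gillis, P.-A. Absil, and F.~Glineur.
Two algorithms for orthogonal nonnegative matrix factorization with application to clustering. \emph{Neurocomputing}, 141:15--25, 2014.

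\bibitem[Sinop(2016)]{sinop}
A.~K. Sinop.
How to round subspaces: a new spectral clustering algorithm. In \emph{SODA}, 2016. arXiv:1503.00827.

\bibitem[Swamy(2004)]{swamy}
C.~Swamy.
Correlation clustering: maximizing agreements via semidefinite programming. In \emph{SODA}, 2004.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:guess}}\label{app:guess}
\begin{proof}
We first bound $\|E\|$ on both sides. A matrix $X$ is a block matrix exactly when any two of its columns with overlapping supports are parallel. Equivalently, all the polynomials
\[
f(X)=X_{ij}X_{ij'}(X_{ij}X_{i'j'}-X_{ij'}X_{i'j})
\]
vanish. Since $M$ is an integer matrix but not a block matrix, one of them has $|f(M)|\ge1$, while $f(B^*)=0$. If $\|E\|\le1$, the entries of $M$ and $B^*$ are at most $\Lambda+1$ in absolute value and differ by at most $\|E\|$, so $|f(M)-f(B^*)|\le8(\Lambda+1)^3\|E\|$. Thus in all cases $\|E\|\ge\varepsilon_0:=1/(8(\Lambda+1)^3)$. If $\|E\|\ge mn\Lambda$, then $M\prec E$, because $\|M\|_*\le mn\Lambda$. So assume $\varepsilon_0\le\|E\|<mn\Lambda$.

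For $i\le d$ with $2^a\le i<2^{a+1}$, let $\beta_i$ be the least integer power of two that is at least $\max\{\sigma_{2^a}(E),\|E\|/d\}$. Since $2^a\ge\lceil i/2\rceil$,
\[
\sigma_i(E)\le\beta_i\le2\sigma_{\lceil i/2\rceil}(E)+2\|E\|/d.
\]
Summing gives $\|\beta\|_{(j)}\le4\|E\|_{(j)}+2\|E\|\le6\|E\|_{(j)}$, which proves \eqref{eq:profile}.

It remains to enumerate the possible $\beta$. The value $\beta_1$ is a power of two in $[\varepsilon_0,2mn\Lambda]$, which leaves $O(\log(mn\Lambda))$ choices. Given $\beta_1$, the profile is determined by the non-increasing sequence $\beta_1,\beta_2,\beta_4,\dots$ of $O(\log d)$ powers of two in $[\beta_1/(2d),\beta_1]$. There are $2^{O(\log d)}=\poly(d)$ such sequences.
\end{proof}

\section{Proof of Lemma~\ref{lm:cut}}\label{app:cut}
\begin{proof}
The entries of $H$ are non-negative and sum to $\frac1K\sum_cp(T_c)=1$, so $\|H\|_F\le1$.

Every $x\in T_c$ satisfies $\langle\vz_x,\vz_c\rangle\ge1-(15\rho)^2/2=0.955$. Hence
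\[
\vp_c^\top Z\vp_c=\Big\|\sum_{x\in T_c}p_x\vz_x\Big\|^2\ge\Big(\sum_{x\in T_c}p_x\langle\vz_x,\vz_c\rangle\Big)^2\ge0.91\,p(T_c)^2,
\]
and so $\langle H,Z\rangle\ge0.91$.

We now show that $\langle H,Z^*\rangle\le0.8$. For each $c\in\cD$, let $S_c$ be a class $S$ maximizing $p(T_c\cap S)$. Then
\[
\vp_c^\top Z^*\vp_c=\sum_{\text{classes }S}p(T_c\cap S)^2\le p(T_c)\,p(T_c\cap S_c).
\]
Let $\Omega$ be the set of row indices in $\bigcup_{c\in\cD}S_c$, and let a subscript $\Omega$ denote the submatrix formed by these rows. The cells are disjoint, so
\begin{equation}\label{eq:omega}
\langle H,Z^*\rangle\le\frac{p(\Omega)}K=\frac{\|Y_\Omega\|_F^2}K.
\end{equation}

Let $\sigma=\sigma_K(M[T])$, which is positive by \eqref{eq:crowded}. From the SVD of $M[T]$ we have $Y=M[T]R$ for a matrix $R$ with $\|R\|=1/\sigma$. Let $\Pi$ be the orthogonal projection onto the column space of $B^*[T]$. Then $(I-\Pi)Y=(I-\Pi)E[T]R$. Using $\|Y\|=1$ and \eqref{eq:profile},
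\[
\sigma_i\big((I-\Pi)Y\big)\le\min\{1,\beta_i/\sigma\}\qquad(1\le i\le K).
\]
By \eqref{eq:crowded}, this is at most $1/4$ for $i\ge\lceil K/16\rceil$, and there are fewer than $K/16$ smaller indices. Thus
\[
\|Y-\Pi Y\|_F^2\le K/16+K/16=K/8.
\]

The rows of $B^*[T]$ that belong to one class span a space of dimension at most one. The same holds for $\Pi Y$, which has the form $B^*[T]R'$. So $(\Pi Y)_\Omega$ has rank at most $|\cD|$, and Fact~\ref{fact:fan} for the Frobenius norm gives $\sum_{i>|\cD|}\sigma_i(Y_\Omega)^2\le K/8$. All singular values of $Y_\Omega$ are at most one, and $|\cD|\le2K/3$. Therefore
\[
\|Y_\Omega\|_F^2\le|\cD|+K/8\le\tfrac{19}{24}K\le0.8K.
\]
Together with \eqref{eq:omega}, this proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lm:local}}\label{app:local}
\begin{proof}
Let $F=B^*-Z\circ B^*$. By \eqref{eq:relax}, \eqref{eq:profile} and Fact~\ref{fact:schur},
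\[
F=(M-Z\circ M)-(E-Z\circ E)\prec4\beta.
\]
Let $S_s$ be the support of the $s$-th block of $B^*$, and let $\tau_s=\|F[S_s]\|$. Since $F=\sum_sF[S_s]$, we have $\mathrm{diag}(\tau_s)\prec4\beta$.

Fix one block $\omega\vu\vv^\top$, where $\vu$ and $\vv$ are unit vectors, and drop the index $s$. On its support, $F_{ij}=\frac\omega2u_iv_j\|\vz_i-\vz_j\|^2$. Define the centers of mass of its rows and of its columns:
\[
\vz_{\mathrm{row}}=\sum_iu_i^2\vz_i,\qquad\vz_{\mathrm{col}}=\sum_jv_j^2\vz_j.
\]
By convexity of the squared distance,
\begin{align}
\tau\ge\vu^\top F[S]\vv&=\frac\omega2\sum_{i,j}u_i^2v_j^2\|\vz_i-\vz_j\|^2\ge\frac\omega2\|\vz_{\mathrm{row}}-\vz_{\mathrm{col}}\|^2,\label{eq:centers}\\
\big|(F[S]\vv)_i\big|&=\frac\omega2|u_i|\sum_jv_j^2\|\vz_i-\vz_j\|^2\ge\frac\omega2|u_i|\,\|\vz_i-\vz_{\mathrm{col}}\|^2.\label{eq:rows}
\end{align}

We now decide which rows and columns to remove. If $\|\vz_{\mathrm{row}}-\vz_{\mathrm{col}}\|>\rho/3$, let $\vu_\far=\vu$ and $\vv_\far=\vv$. Otherwise, let $\vu_\far$ be the restriction of $\vu$ to the rows with $\|\vz_i-\vz_{\mathrm{col}}\|>\rho/3$, and let $\vv_\far$ be the restriction of $\vv$ to the columns with $\|\vz_j-\vz_{\mathrm{row}}\|>\rho/3$. With $\kappa=18/\rho^2$, we have in both cases
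\begin{equation}\label{eq:far}
\omega\|\vu_\far\|\le\kappa\tau\qquad\text{and}\qquad\omega\|\vv_\far\|\le\kappa\tau.
\end{equation}
In the first case this follows from \eqref{eq:centers}. In the second it follows from \eqref{eq:rows} and $\|F[S]\vv\|\le\tau$, and from the symmetric statements for columns.

Replace the block by $\omega(\vu-\vu_\far)(\vv-\vv_\far)^\top$. This is either zero or, by the triangle inequality, has a support of diameter at most $\rho$. The part removed is
\[
\omega\vu_\far\vv^\top+\omega(\vu-\vu_\far)\vv_\far^\top.
\]
Doing this for every block gives a block matrix $B''$. By \eqref{eq:far}, $B^*-B''$ is the sum of two block matrices, in each of which the $s$-th block has norm at most $\kappa\tau_s$. Hence $B^*-B''\prec8\kappa\beta$ and $M-B''\prec(8\kappa+1)\beta$.

Finally, obtain $B'$ by deleting from $B''$ every block whose support $S$ and norm $\omega$ satisfy $\|M[S]\|<\omega/2$. A deleted block has $\omega\le2\|(M-B'')[S]\|$. The supports are disjoint, so Fact~\ref{fact:schur} gives $B''-B'\prec2(M-B'')$. Thus $M-B'\prec3(8\kappa+1)\beta$, and the blocks of $B'$ have both required properties.
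\end{proof}

\section{Finite Precision}\label{app:precision}
Here $\poly$ denotes a polynomial in the bit length of the input. We maintain a rational matrix $Z\in\cZ$ with a fixed polynomial number of bits. Squared distances equal $2-2Z_{xy}$, so the balls are computed exactly. Singular values of submatrices of $M$ are algebraic numbers of polynomial degree and bit size. They can be compared exactly in polynomial time, and corresponding singular vectors can be approximated to within $2^{-\poly}$. Thus Step 2, the test \eqref{eq:crowded}, and the choice of the $k$ largest blocks are all exact. Only two computations are approximate.

The first is the update of $Z$. The set $\cZ$ is bounded and has a polynomial-time weak separation oracle, given by eigenvector and singular vector computations. Within the symmetric matrices of unit diagonal, it contains a ball of radius $2^{-\poly}$ around $(1-t)J+tI$, where $t=\frac12\min\{1,\beta_1/(mn\Lambda)\}$. The ellipsoid method \citep{gls}, followed by a small step towards this interior point and rounding, finds a rational point of $\cZ$ within $2^{-\poly}$ of the exact update. The decrease in \eqref{eq:progress} is then still at least $0.01$, so the bound of $100|V|^2$ updates stands. Lemmas~\ref{lm:cut}--\ref{lm:round} hold for every point of $\cZ$ and are unaffected.

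The second is the computation of the factors in Step 4. We round them to non-negative rational vectors supported in their parts, which keeps the pair exactly feasible. This changes $AW$ by at most $\varepsilon_0$ in the nuclear norm if polynomially many bits are used. Since $\|E\|\ge\varepsilon_0$ by Appendix~\ref{app:guess}, the constant $C$ grows by at most one.

\section{Proof of Corollary~\ref{cor:recovery}}\label{app:recovery}
\begin{proof}
Write $B=AW$ and $B^*=A^*W^*$. By Theorem~\ref{thm:main}, $\|B-B^*\|\le\eta$. Let $B^*[S]$ be a block of $B^*$, with support $S$ and norm $\omega>3\eta$. The block matrix $B[S]$ is within $\eta$ of this rank-one matrix, so $\sigma_1(B[S])\ge\omega-\eta$ and $\sigma_2(B[S])\le\eta$. Its largest block has the form $B[S\cap T]$, where $T$ is the support of a block $B[T]$ of $B$. Hence
\[
\|B^*[S]-B[S\cap T]\|\le2\eta\qquad\text{and}\qquad\|B^*[S\cap T]\|\ge\omega-2\eta>\eta.
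\]
In the same way $\sigma_2(B^*[T])\le\eta$. So $B^*[S\cap T]$ is the largest block of $B^*[T]$, and $\|B^*[S\cap T]-B[T]\|\le2\eta$. Adding these two distances and $\|(B-B^*)[S\cap T]\|\le\eta$ gives $\|B^*[S]-B[T]\|\le5\eta$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:hard} and~\ref{prop:list}}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Consider orienting the edges of a simple graph with weights $w_e\in\{1,2\}$ so as to minimize the maximum weighted outdegree. \citet{asahiro} proved that no polynomial-time algorithm for this problem has ratio below $3/2$ unless $\mathrm P=\mathrm{NP}$.

Given such a graph on $n$ vertices, let $k=n$ and $\Lambda=2\sum_ew_e$. The matrix $M$ has one column per vertex. Its first $n$ rows form $\Lambda I_n$. Each edge $e$ contributes one more row, with $\sqrt{w_e}$ at the two endpoints of $e$ and zeros elsewhere.

Given an orientation, obtain $A$ from $M$ by setting to zero the entry at the tail of each edge, and let $W=I_n$. This pair is feasible. The columns of $M-AW$ are orthogonal, and their squared lengths are the weighted outdegrees. So $\|M-AW\|^2$ is the maximum weighted outdegree, and in particular the optimal error is at most $\Lambda/2$.

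Conversely, let $B$ be a block matrix with $\|M-B\|<\Lambda$. Since $\sigma_n(M)\ge\Lambda$, the matrix $B$ has rank $n$. Each of its blocks then has a single column, so each row of $B$ has at most one non-zero entry. Orient each edge $e$ away from an endpoint $v$ with $B_{ev}=0$. The weighted outdegree of $v$ is at most the squared length of column $v$ of $M-B$, hence at most $\|M-B\|^2$.

Thus a ratio $\alpha<\sqrt{3/2}$ for ONMF gives the ratio $\alpha^2<3/2$ for orientation. To make $M$ rational, we replace $\sqrt2$ by a rational number so close to it that the resulting change in the weights keeps the ratio below $3/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let row $0$ of $M$ be $(b,\dots,b)$, and let rows $1,\dots,n$ form $I_n$. Keeping only row $0$ gives spectral error $1$, and keeping only $I_n$ gives Frobenius error $b\sqrt n$.

Suppose a block matrix $B$ has $\|M-B\|_F^2\le n/16$. Then $B_{jj}=0$ for at most $n/16$ indices $j$. Let $t$ be the number of indices $j$ with $B_{jj}\ne0$ and $B_{0j}\ne0$. For each of them, row $j$ and column $j$ belong to the block that contains row $0$. On these rows and columns, $B$ has rank at most one while $M$ equals $I_t$, so $t-1\le n/16$. Hence $B_{0j}=0$ for at least $7n/8-1\ge n/4$ indices $j$, and row $0$ alone gives $\|M-B\|\ge b\sqrt n/2$.
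\end{proof}

\end{document}
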